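\documentclass{elsart}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}
\begin{frontmatter}

\title{The Price of Plug-and-Play Hierarchical Model Predictive Control: A $1/N+\sqrt{\delta}$ Law That Is Sharp for Four Distinct, Fast-Sampled Lags on One Axis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how much of the centralized region of attraction a plug-and-play hierarchical controller must give up. The outer loop sends an $N$-step plan for $q$ virtual controls, drawn from a closed convex set, and may revise each entry by $\delta$ per step. One inner loop, with $p$ saturated inputs and starting from rest, must serve every controllable linear plant. For every stable linear actuator with a stable one-step right inverse, a model predictive controller with tapered targets and constraints tracks exactly, under any stage cost, and loses a fraction $O(1/N+\sqrt{\delta})$ of the region. The main result is a converse. For $p\geq q+3$ first-order lags with distinct time constants, effectiveness vectors in general position, and any sufficiently short sampling period, no inner loop can make the loss plus the tracking error smaller in order. With one virtual control the threshold is exact: for at most three lags, the loss is $O(\exp(-cN)+\delta\ln(2/\delta))$.
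\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}
This paper concerns the cost of dividing a constrained controller into two layers. An actuator subsystem with $p$ saturated inputs produces $q$ \emph{virtual controls}, such as forces or moments, which drive a plant. The outer loop plans the virtual controls, and the inner loop decides how the actuators share the work. The arrangement is attractive because one layer can be replaced without redesigning the other. It also withholds information. When $p>q$, many actuator states produce the same virtual control, and the inner loop must choose among them before it knows what will be asked of it later.

Early stability results for hierarchical model predictive control (MPC), such as \cite{scattolini} and \cite{picasso}, use a fast inner loop. \cite{vermillion} dispensed with this separation of time scales. They combine a reference model, $\lambda$-contractive terminal sets, and \emph{rate-like constraints}, which limit how far a plan may move between steps. Their stage costs are arbitrary, and their region of attraction is the set of initially feasible states. More recently, \cite{stamouli} obtained tracking and constraint guarantees from simulation functions and a linear lower layer. \cite{moriyasu} reproduce centralized MPC exactly, through an interface with as many reference variables as real inputs and an upper layer that contains the lower layer's optimality conditions. None of these results says how much \emph{must} be lost when only virtual controls cross the interface. That question belongs to the quantitative theory of architecture advocated by \cite{matni}.

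We keep the $N$-step plans and the rate-like bound $\delta$ of \cite{vermillion}, and require one inner loop to serve all controllable linear plants. The \emph{price of hierarchy}, $\mathcal{P}(N,\delta)$, is the least possible sum of the peak tracking error and the fraction of the centralized region that is lost. For actuators that start from rest, and plans drawn from a closed convex set, we prove three results:
\begin{itemize}
  \item $\mathcal{P}=O(1/N+\sqrt{\delta})$ for every stable linear actuator with a stable one-step right inverse. An explicit MPC attains this bound with no tracking error.
  \item $\mathcal{P}=\Theta(1/N+\sqrt{\delta})$ for every bank of $p\geq q+3$ first-order lags that has distinct time constants and effectiveness vectors in general position, and is sampled fast enough. A price of $\varepsilon$ then requires plans of length of order $1/\varepsilon$ and revisions of order $\varepsilon^{2}$.
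  \item For banks in general position, the price is exponentially small in $N$ and almost linear in $\delta$ if $p\leq q+1$, if $q=1$ and $p=3$, or if $p=q+2$ and the time constants are close together.
\end{itemize}

The second result is the main one. Preview is usually found to have exponentially diminishing returns. \cite{liu} prove this for the projected maximal invariant set of a constrained linear system whose disturbances range over a fixed set. Here the demands range over nearly everything the actuator can produce, and four stable lags on one axis already destroy the exponential rate. That causal allocation among dynamic resources can be strictly worse than clairvoyant allocation is known from the finite-horizon ``price of causality'' of \cite{li}. Our contribution is its exact order in the preview and the revision bound, over infinite time, and the threshold in redundancy.

The upper bound borrows the averaging of fixed-horizon solutions from \cite{lin}; see \cite{chen} for noisy predictions. It also borrows constraint tightening along the horizon from \cite{chisci}. The lower bound uses semigroup arguments in the tradition of \cite{jurdjevic}.

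\section{Problem Statement}\label{problem}
We consider the cascade
\begin{eqnarray}\label{cascade}
\nonumber x_{1}(k+1)&=&A_{1}x_{1}(k)+B_{1}v(k), \\
x_{2}(k+1)&=&A_{2}x_{2}(k)+B_{2}u(k), \qquad x_{2}(0)=0, \\
\nonumber v(k)&=&Cx_{2}(k),
\end{eqnarray}
with plant state $x_{1}$, actuator state $x_{2}$, virtual control $v\in\mathbb{R}^{q}$, and input $u\in U\subset\mathbb{R}^{p}$. We assume that:
\begin{itemize}
  \item \emph{Assumption 1:} The pair $(A_{1},B_{1})$ is controllable.
  \item \emph{Assumption 2:} $A_{2}$ is Schur stable, and $U$ is compact and convex with $0$ in its interior.
  \item \emph{Assumption 3:} There are gains $K_{21},K_{22}$ such that $A_{K}=A_{2}-B_{2}K_{22}$ is Schur stable, $CA_{K}=0$, and $CB_{2}K_{21}=I$.
\end{itemize}
Assumption 3 says that, without saturation, the actuator could follow any demand announced one step ahead.

We write $|\cdot|$ for the maximum norm and $\|\cdot\|_{1}$ for the sum of the absolute values of all entries of a sequence. The letters $K$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the discrete-time actuator. Let $\mathcal{G}$ map $(u(0),u(1),\ldots)$ to $(v(1),v(2),\ldots)$, and let
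\begin{equation}
\mathcal{V}=\{\mathcal{G}u: u(k)\in U \mbox{ for all } k\}.
\end{equation}
The \emph{centralized region} $X$ is the set of $x_{1}(0)$ from which some input with values in $U$ drives $(x_{1},x_{2})$ to zero asymptotically.

\subsection{Plans, Contracts, and the Price of Hierarchy}
At step $k\geq0$ the outer loop sends a \emph{plan} $r(t|k)\in\mathbb{R}^{q}$, $k<t\leq k+N$. The \emph{demand} is $r(t)=r(t|t-1)$. Plans obey the rate-like constraint
\begin{equation}\label{rate}
|r(t|k)-r(t|k-1)|\leq\delta, \qquad k\geq1,\quad k<t<k+N.
\end{equation}
A \emph{contract} is a convex set $\mathcal{C}$ of sequences $(r(1),r(2),\ldots)$ that is closed under pointwise convergence. An example is the set of outputs of a linear reference model whose inputs lie in a compact convex set. A sequence of plans is \emph{admissible} if it satisfies (\ref{rate}) and each plan, appended to the past demands, begins some member of $\mathcal{C}$. The demand then belongs to $\mathcal{C}$.

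An \emph{inner loop} is any rule that computes $u(k)\in U$ from the plans received up to step $k$. It may be nonlinear and time-varying, with unlimited memory and computation. A contract together with an inner loop
\begin{itemize}
  \item has \emph{tolerance} $\eta$ if $|v(t)-r(t)|\leq\eta$ for all $t\geq1$ and all admissible plans;
  \item \emph{retains} $\theta\in[0,1]$ if, for every plant satisfying Assumption 1 and every $x_{1}(0)\in\theta X$, some admissible plans result in $x_{1}(k)\to0$.
\end{itemize}
The price of hierarchy is
\begin{equation}\label{price}
\mathcal{P}(N,\delta)=\inf\,(1-\theta+\eta),
\end{equation}
taken over all contracts and inner loops. The contract $\{0\}$ shows that $\mathcal{P}\leq1$.

The first requirement covers all admissible plans because the outer stage cost is arbitrary. The second lets the outer loop know everything, including how the inner loop will respond. Inner loops tuned to one plant, and interfaces that carry actuator commands, lie outside the definition.

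\subsection{Banks of First-Order Lags}
A \emph{bank of lags} is the actuator $\dot{z}_{i}=\alpha_{i}(u_{i}-z_{i})$, $v=\sum_{i=1}^{p}E_{i}z_{i}$, $|u_{i}|\leq1$, with rates $\alpha_{i}>0$ and effectiveness vectors $E_{i}\in\mathbb{R}^{q}$. Sampling with period $h$ and a zero-order hold, and rescaling the states, gives
\begin{equation}\label{bank}
A_{2}=\mathrm{diag}(a_{i}),\quad a_{i}=\exp(-h\alpha_{i}),\quad B_{2}=I,\quad U=[-1,1]^{p},
\end{equation}
where $C$ has columns $C_{i}=(1-a_{i})E_{i}$. For banks we assume general position:
\begin{itemize}
  \item \emph{Assumption 4:} $p\geq q$, and any $q$ of the vectors $E_{i}$ are linearly independent.
\end{itemize}
Assumptions 2 and 3 then hold, with $K_{22}=A_{2}$. A small $h$ is the case in which the actuators are far from settling within one outer loop step.

\section{Control Design Formulation}\label{design}
The inner loop designed here commits to a demand gradually. It plans to deliver all of the next demand but only a fraction of each later one, and it uses about the same fraction of the input range.

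\subsection{Terminal Control Law and Contractive Set}
By Assumption 3, the law
\begin{equation}\label{linear}
u(k)=K_{21}s(k+1)-K_{22}x_{2}(k)
\end{equation}
yields $v(k+1)=s(k+1)$ for any signal $s$. Choose $\lambda\in(0,1)$ and an ellipsoid $G$, centered at the origin, with $A_{K}G\subseteq\lambda G$ and $-K_{22}G\subseteq U$. Choose $L\geq1$ so that every state reachable from rest with inputs in $U$ lies in $LG$. Finally, choose $\kappa$ so that (\ref{linear}), started from rest with $|s(t)|\leq1$, keeps $u\in\kappa U$ and $x_{2}\in\kappa G$. In particular,
\begin{equation}\label{ball}
\{s:|s(t)|\leq1\mbox{ for all }t\}\subseteq\kappa\mathcal{V}.
\end{equation}

\subsection{Model Predictive Control Framework}
Choose an inner horizon $M\leq N$, set
\begin{equation}\label{theta}
\theta=1-\frac{3L}{(1-\lambda)M}-\kappa\delta\Big(M+\frac{1}{1-\lambda}\Big),
\end{equation}
and suppose that $\theta>0$. The contract is $\theta\mathcal{V}$. For $j=1,\ldots,M$, the tapered targets and their increments are
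\begin{eqnarray}
\bar{r}(k+j|k)&=&\Big(1-\frac{j-1}{M}\Big)r(k+j|k), \\
\nonumber \Delta_{j}(k)&=&\bar{r}(k+j|k)-\bar{r}(k+j|k-1),
\end{eqnarray}
with $\bar{r}(k+M+1|k)=0$. At step $k$, the inner loop minimizes any cost subject to the actuator dynamics and
\begin{eqnarray}\label{inner}
\nonumber Cx_{2}(k+j|k)&=&\bar{r}(k+j|k), \qquad j=1,\ldots,M, \\
u(k+j|k)&\in&\mu_{j}(k)U, \qquad\quad\; j=0,\ldots,M-1, \\
\nonumber x_{2}(k+M|k)&\in&\mu_{M}(k)G,
\end{eqnarray}
and applies $u(k|k)$. Any feasible point may replace the minimizer. The constraint levels evolve according to
\begin{eqnarray}\label{levels}
\nonumber \mu_{j}(k)&=&\mu_{j+1}(k-1)+\sigma(k)b_{j}, \qquad j<M, \\
\mu_{M}(k)&=&\lambda\mu_{M}(k-1)+\sigma(k)b_{M}, \\
\nonumber \sigma(k)&=&\min\big\{1,\ (\kappa M/\theta)\max\nolimits_{j}|\Delta_{j}(k)|\big\},
\end{eqnarray}
where $b_{j}=(\theta+L\lambda^{j})/M+\kappa\delta$ for $j<M$, and $b_{M}=2L/M+\kappa\delta$. The recursion starts from $\mu_{j}(-M)=0$. For this purpose, when $k<0$ we set $r(t|k)=0$ for $t\leq0$ and $r(t|k)=r(t|0)$ for $t\geq1$.

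The outer loop has its own horizon $N_{1}\geq N$ and parameters $\beta\in(0,1)$ and $R>0$. At step $k$ it minimizes any cost over the sequences $r(\cdot|k)\in\theta\mathcal{V}$ that agree with the past demands, satisfy (\ref{rate}), vanish for $t\geq k+N_{1}$, and satisfy
\begin{equation}\label{outer}
x_{1}(k+N_{1}|k)=0, \qquad |r(t|k)|\leq R\beta^{t}|x_{1}(0)|,
\end{equation}
where the prediction uses $v=r$. It sends only the next $N$ entries.

\section{Persistent Feasibility and Convergence}\label{feasibility}
We first show that the inner loop can follow every admissible sequence of plans.
\begin{prop}\label{p_feas} (Persistent feasibility): Suppose that Assumptions 2 and 3 hold and that the plans are admissible for $\theta\mathcal{V}$. Then (\ref{inner}) is feasible, $u(k)\in U$, and $v(k+1)=r(k+1)$ at every step $k\geq0$. \end{prop}
\begin{pf} By (\ref{theta}) and (\ref{levels}), $\mu_{0}(k)\leq\sum_{j<M}b_{j}+b_{M}/(1-\lambda)\leq1$. Also $\bar{r}(k+1|k)=r(k+1)$. It therefore suffices to prove feasibility.

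Shift the solution from step $k-1$ and append the input $-K_{22}x_{2}(k+M-1|k-1)$. The result has outputs $\bar{r}(k+j|k-1)$, inputs in $\mu_{j+1}(k-1)U$, and terminal state in $\lambda\mu_{M}(k-1)G$. We need to add a trajectory from rest with outputs $\Delta_{j}(k)$, inputs in $\sigma(k)b_{j}U$, and terminal state in $\sigma(k)b_{M}G$.

If $\sigma(k)<1$, the law (\ref{linear}) supplies this trajectory, because $\kappa\max_{j}|\Delta_{j}(k)|=\sigma(k)\theta/M$ and every $b_{j}$ is at least $\theta/M$.

Suppose that $\sigma(k)=1$. With $t=k+j$,
\[
\Delta_{j}(k)=\frac{r(t|k)}{M}+\Big(1-\frac{j}{M}\Big)\big(r(t|k)-r(t|k-1)\big),
\]
the last term being absent for $j=M$. Since $|r(t|k)-r(t)|\leq(j-1)\delta$, the residual $s_{j}=\Delta_{j}(k)-r(t)/M$ satisfies $|s_{j}|\leq\delta$. Let $(u^{\star},x^{\star})$ be a trajectory from rest, with inputs in $\theta U$, that produces the demand. Add the following three trajectories:
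\begin{enumerate}
  \item the segment of $(u^{\star},x^{\star})/M$ that starts at step $k$;
  \item the response of (\ref{linear}) with $s=0$ from the state $-x^{\star}(k)/M$;
  \item the response of (\ref{linear}) to the residual, from rest.
\end{enumerate}
The sum starts from rest and has outputs $\Delta_{j}(k)$. The three inputs at stage $j$ lie in $(\theta/M)U$, $(L\lambda^{j}/M)U$, and $\kappa\delta U$. The three terminal states lie in $(L/M)G$, $(L/M)G$, and $\kappa\delta G$. These are the required bounds.

For feasibility at $k=0$, start this construction from the zero solution at $k=-M$, extending $r$, $u^{\star}$, and $x^{\star}$ backward by zero. Every added input vanishes at negative times, so the state reached at step $0$ is zero.
\hfill$\Box$
\end{pf}
The proof uses the eventual demand only to exhibit a feasible point; the controller never needs to know it. The same inner loop works for any reference model whose outputs lie in $\theta\mathcal{V}$, while inclusion in $\mathcal{V}$ is plainly necessary for exact tracking.

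\begin{prop}\label{p_conv} (Convergence): Suppose that Assumptions 1--3 hold and $x_{1}(0)\in\theta X$. For sufficiently large $N_{1}$ and $R$, both optimizations are feasible at every step, and $|x_{1}(k)|+|x_{2}(k)|\leq K\omega^{k}|x_{1}(0)|$. Here $K$ and $\omega<1$ depend on the cascade and the design parameters, but not on the costs. \end{prop}
\begin{pf} Some input with values in $\theta U$ drives the cascade to zero. Once the state is small, switch to (\ref{linear}) with a small, finitely supported $s$ that brings $x_{1}$ exactly to zero. This is possible by Assumption 1. The resulting output is feasible for the outer loop at $k=0$ when $N_{1}$ and $R$ are large. The outer solution from one step remains feasible at the next, since $v=r$ by Proposition \ref{p_feas}.

By (\ref{outer}), $\sigma(k)\leq K\beta^{k}|x_{1}(0)|$. The levels (\ref{levels}) are outputs of a stable linear filter driven by $\sigma$, so $u$ and $x_{2}$ decay exponentially. The terminal equality expresses $A_{1}^{N_{1}}x_{1}(k)$, and hence $x_{1}(k+N_{1})$, as a fixed linear function of planned and actual demands at times $t\geq k$. Thus $x_{1}$ decays exponentially as well.
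\hfill$\Box$
\end{pf}

\section{Deriving a Lower Bound from Sustained Conflicts}\label{lower}
We now turn to arbitrary contracts and inner loops. The first step shows that a contract that serves all plants must contain almost every signal the actuator can produce.
\begin{prop}\label{p_tests} (Plants as tests of a contract): Suppose that Assumptions 2 and 3 hold. If a contract $\mathcal{C}$ and an inner loop have tolerance $\eta$ and retain $\theta>\kappa\eta$, then $(\theta-\kappa\eta)\mathcal{V}\subseteq\mathcal{C}$. \end{prop}
\begin{pf} Let $\mathcal{W}\subseteq\mathcal{V}$ be the set of outputs produced under admissible plans. Write $F_{\mathcal{W}}(y)=\sup_{v\in\mathcal{W}}\langle y,v\rangle$, and similarly for other sets. Fix $\bar{\gamma}>1$ and consider the controllable plants
\[
A_{1}=\mathrm{diag}(\gamma_{1}I,\ldots,\gamma_{m}I),\qquad B_{1}=[\,I\ \cdots\ I\,]^{T},
\]
with distinct $\gamma_{j}\in(1,\bar{\gamma})$. If $x_{1}\to0$, the $j$th block of $x_{1}(0)$ equals $-\sum_{t}\gamma_{j}^{-t-1}v(t)$. Conversely, this formula gives a point of $X$ whenever $v$ is produced by a finitely supported input with values in $U$. Such $v$ are pointwise dense in the bounded set $\mathcal{V}$. Retention therefore gives
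\begin{equation}\label{support}
\theta F_{\mathcal{V}}(y)\leq F_{\mathcal{W}}(y)
\end{equation}
for all sequences $y(t)=\sum_{j}\gamma_{j}^{-t}y_{j}$ with $y_{j}\in\mathbb{R}^{q}$.

These sequences are dense in $\ell_{1}$. Indeed, a bounded sequence that annihilates them all has a generating function that is analytic in the unit disc and zero on an interval. Both sides of (\ref{support}) are continuous on $\ell_{1}$, so it holds for every finitely supported $y$. For such $y$, the tolerance and (\ref{ball}) give
\[
F_{\mathcal{W}}(y)\leq F_{\mathcal{C}}(y)+\eta\|y\|_{1}\leq F_{\mathcal{C}}(y)+\kappa\eta F_{\mathcal{V}}(y).
\]
Since $\mathcal{C}$ is closed and convex, the separation theorem completes the proof.
\hfill$\Box$
\end{pf}
The test plants can be as mildly unstable as one wishes, but their order is not bounded.

Next we isolate the obstruction. It consists of a motion $d$ in which the actuators work against one another without changing $v$, and two multiplier sequences that certify which inputs must saturate. For finitely supported $y$ and $\bar{y}$, write $w=\mathcal{G}^{*}y$ and $\bar{w}=\mathcal{G}^{*}\bar{y}$, so that $\langle w,u\rangle=\langle y,\mathcal{G}u\rangle$.

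An actuator with $U=[-1,1]^{p}$ has a \emph{sustained conflict} if there are constants $k_{0}\geq1$ and $\Gamma$ such that, for every $T>k_{0}$, one can find $d(0),\ldots,d(T-1)$ and finitely supported $y,\bar{y}$ with:
\begin{itemize}
  \item[(C1)] $|d(k)|\leq1$ for $k<T$, and $(\mathcal{G}d)(t)=0$ for $t\leq T$;
  \item[(C2)] $\bar{w}_{i}(k)d_{i}(k)=0$ for all $i$ and all $k<T$;
  \item[(C3)] $|w_{i}(k)|\leq|\bar{w}_{i}(k)|$ for all $i$ and all $k\geq k_{0}$;
  \item[(C4)] $\sum_{k<k_{0}}w(k)^{T}d(k)=1$, and $\|\bar{w}\|_{1}+\|\bar{y}\|_{1}+\|y\|_{1}\leq\Gamma T$.
\end{itemize}

\begin{prop}\label{p_lower} (Cost of a sustained conflict): If an actuator satisfies Assumptions 2 and 3 and has a sustained conflict, then $\mathcal{P}(N,\delta)\geq c(1/N+\sqrt{\delta})$ for all $N\geq1$ and $0\leq\delta\leq1$. \end{prop}
\begin{pf} Take a contract and an inner loop that have tolerance $\eta$ and retain $\theta$. Put $\theta'=\theta-\kappa\eta$ and $\varepsilon=1-\theta'+\eta$, so that $\varepsilon\leq(1+\kappa)(1-\theta+\eta)$. We may assume $\theta'>0$, since otherwise $\varepsilon\geq1$. Set
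\[
\gamma_{0}=\sum_{j\geq1}j\,|CA_{2}^{j-1}B_{2}|,\qquad m=\min\big\{N,\lceil\sqrt{\gamma_{0}/\delta}\,\rceil\big\},\qquad T=k_{0}+2m,
\]
using the induced matrix norm, with $m=N$ if $\delta=0$.

\emph{Two nearby demands.} Let $\chi(k)$ equal $1$ for $k\leq k_{0}+m$, decrease linearly to $\chi(T)=0$, and vanish thereafter. Put $z=\mathcal{G}(\chi d)$. By (C1), $z(t)=0$ for $t\leq k_{0}+m$, and for all $t$,
\[
z(t)=\sum_{k<\min(t,T)}CA_{2}^{t-k-1}B_{2}\,\big(\chi(k)-\chi(t)\big)\,d(k).
\]
Hence $|z(t)|\leq\gamma_{0}/m$. Let $\bar{u}=\mathrm{sign}\,\bar{w}$, with $\mathrm{sign}\,0=0$. For $|s|\leq1$, the input $\bar{u}+s\chi d$ has values in $U$ by (C2). Proposition \ref{p_tests} then shows that $r_{s}=\theta'(\mathcal{G}\bar{u}+sz)$ belongs to $\mathcal{C}$.

\emph{Two sequences of plans.} In scenario $\pm$, the plan at step $k$ is the next $N$ entries of $r_{\pm s(k)}$. If $m=N$, take $s(k)=1$ throughout. Otherwise, take $s(k)=0$ for $k<k_{0}$, raise it in $m$ equal steps to $s(k_{0}+m-1)=1$, and hold it there. Each revision is then at most $\gamma_{0}/m^{2}\leq\delta$. Because $z(t)=0$ for $t\leq k_{0}+m$, in either case the plans are admissible, the demands are $r_{\pm1}$, and the two scenarios send identical plans before step $k_{0}$.

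\emph{The inequality.} Let $u^{\pm}$ be the inputs chosen by the inner loop. They agree for $k<k_{0}$. For $k\geq k_{0}$, (C3) gives $|\bar{w}_{i}+w_{i}|+|\bar{w}_{i}-w_{i}|=2|\bar{w}_{i}|$. Therefore
\begin{eqnarray*}
2\|\bar{w}\|_{1}&\geq&\sum_{\pm}\langle\bar{w}\pm w,u^{\pm}\rangle=\sum_{\pm}\langle\bar{y}\pm y,\mathcal{G}u^{\pm}\rangle \\
&\geq&\theta'\sum_{\pm}\langle\bar{w}\pm w,\bar{u}\pm\chi d\rangle-2\eta(\|\bar{y}\|_{1}+\|y\|_{1}) \\
&=&2\theta'\big(\|\bar{w}\|_{1}+\langle w,\chi d\rangle\big)-2\eta(\|\bar{y}\|_{1}+\|y\|_{1}).
\end{eqnarray*}
By (C2)--(C4), $\langle w,\chi d\rangle=1$. It follows that $1-\varepsilon\leq\theta'\leq\varepsilon\Gamma T$, so $\varepsilon\geq1/(1+\Gamma T)\geq c/m$.
\hfill$\Box$
\end{pf}
The inner loop must choose the sign of the hidden motion before step $k_{0}$, and afterward it can correct a wrong choice only at a rate of order $\varepsilon$. The square root appears because the two futures differ by only $O(1/m)$, and the outer loop has $m$ steps in which to reveal the difference.

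\section{Deriving a Sustained Conflict from Three Redundant Lags}\label{construction}
Throughout this section, the actuator is a bank satisfying Assumption 4, with $p\geq q+3$ and $\alpha_{1}>\cdots>\alpha_{p}$. Every mode of the bank decays, so it is not evident that a conflict can be sustained with bounded multipliers. We hand the conflict back and forth between a fast pair and a slow pair of actuators, and restore its size through a resonance.

\subsection{Reduction to One Virtual Control}
Let $n=p-q+1\geq4$ and $A=\mathrm{diag}(a_{1},\ldots,a_{n})$, and let $\mathbf{1}\in\mathbb{R}^{n}$ be the vector of ones. Call a sequence $e(k)\in\mathbb{R}^{n}$ \emph{hidden} if $\mathbf{1}^{T}e(k)=0$, and write $d(k)=e(k+1)-Ae(k)$. Call $w(k)\in\mathbb{R}^{n}$ \emph{adjoint} if $w(k-1)=Aw(k)+y(k)\mathbf{1}$ for some scalars $y(k)$, $k\geq1$. For such a pair, telescoping gives
\begin{equation}\label{pairing}
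w(k)^{T}e(k+1)=w(0)^{T}Ae(0)+\sum_{j=0}^{k}w(j)^{T}d(j).
\end{equation}

\begin{prop}\label{p_reduce} (Reduction): Suppose that there are a bounded hidden sequence $e$ with $e(0)=0$ and bounded adjoint sequences $w,\bar{w}$ such that (C2) holds for all $k\geq0$, (C3) holds, and $w(k_{0}-1)^{T}e(k_{0})>0$. Then the bank has a sustained conflict. \end{prop}
\begin{pf} Consider first the system $(A,I,\mathbf{1}^{T})$. Given $T$, keep $y(t)$ for $t<T$. Redefine the next $n$ values by solving the Vandermonde system $\sum_{j<n}y(T+j)A^{j}\mathbf{1}=w(T-1)$, and set later values to zero. The new $w=\mathcal{G}^{*}y$ is unchanged before step $T$ and vanishes from step $T+n-1$ on. Treat $\bar{y}$ in the same way.

To restore (C3), write $\prod_{i\leq n}(s-a_{i})=\sum_{j=0}^{n}\pi_{j}s^{j}$ and add $K\pi_{j}$ to $\bar{y}(T+j)$. This leaves $\bar{w}(k)$ unchanged for $k<T$. For $0\leq j<n$, it adds to $\bar{w}_{i}(T+j)$ the coefficient of $s^{j}$ in $K\prod_{l\neq i}(s-a_{l})$, which is nonzero because all $a_{l}$ are positive. A large $K$, independent of $T$, gives (C3). All sequences are bounded uniformly in $T$, and the sum in (C4) is a fixed positive number by (\ref{pairing}).

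For the full bank, choose $\nu\neq0$ orthogonal to the last $q-1$ columns of $C$. By Assumption 4, $\nu^{T}C_{i}\neq0$ for $i\leq n$. Replace $y$ and $\bar{y}$ by $\nu y$ and $\nu\bar{y}$. This multiplies $w_{i}$ and $\bar{w}_{i}$ by $\nu^{T}C_{i}$ for $i\leq n$, and the remaining entries are zero. Divide $e_{i}$ by $\nu^{T}C_{i}$. Then $\sum_{i\leq n}C_{i}e_{i}$ is orthogonal to $\nu$, so the last $q-1$ states can cancel it. All products $w_{i}d_{i}$ and $\bar{w}_{i}d_{i}$ are preserved. Rescaling $d$, and then $y$ and $\bar{y}$ by a common factor, gives (C1)--(C4).
\hfill$\Box$
\end{pf}

\subsection{Design of the Building Blocks}
Set $g=n-3\geq1$ and define the plane
\[
H=\{e\in\mathbb{R}^{n}:\mathbf{1}^{T}A^{-j}e=0,\ 0\leq j\leq g\}.
\]
Put $\hat{\alpha}_{i}=(a_{i}^{-1}-1)/h$, which tends to $\alpha_{i}$ as $h\to0$. A divided difference on $n$ nodes annihilates polynomials of degree at most $n-2$. Hence $H$ consists of the vectors
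\begin{equation}\label{plane}
e_{i}=f(\hat{\alpha}_{i})\Big/\prod_{j\neq i}(\hat{\alpha}_{i}-\hat{\alpha}_{j}),\qquad \deg f\leq1.
\end{equation}
We identify $H$ with $\mathbb{R}^{2}$ through the coefficients of $f$, including at $h=0$. Any two entries $e_{i},e_{j}$ are also coordinates on $H$.

A \emph{block} lasts $\ell\geq g+2$ steps, numbered locally from $0$. It carries any $e(0)\in H$ along a hidden sequence to $e(\ell)=\Phi e(0)\in H$. During its last $g$ steps, called the \emph{pause}, $d=0$. The states $A^{-j}e(\ell)$ of the pause have zero sum by the definition of $H$. To each linear functional $\phi$ on $H$, the block also attaches an adjoint sequence with $w(0)^{T}Ae=\phi(e)$ for $e\in H$. We use the following types.
\begin{itemize}
  \item \emph{Types $(i,j)=(1,2)$ and $(3,4)$:} Take $d_{i}=d_{j}=0$ throughout, so that $\Phi$ multiplies the coordinates $e_{i},e_{j}$ by $a_{i}^{\ell},a_{j}^{\ell}$. For $0<k<\ell-g$, choose the other entries of $e(k)$, linearly in $e(0)$, to keep the sum zero. Take $w(0)$ supported on $\{i,j\}$, which determines it, and $w(k)=A^{-k}w(0)$ before the pause.
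  \item \emph{Resonant type:} Take $d_{3}(0)=d_{4}(0)=0$, and $d_{i}(k)=0$ for $i\neq3$ and $k\geq1$. Working backward from $e(\ell)$, this means $e_{i}(k)=a_{i}^{k-\ell}e_{i}(\ell)$ for $i\neq3$ and $k\geq1$, with $e_{3}(k)$ fixed by the zero sum. It follows that
  \begin{equation}\label{resonant}
  e_{3}(0)=-a_{3}^{-1}\sum_{i\neq3}a_{i}^{1-\ell}e_{i}(\ell),\qquad e_{4}(0)=a_{4}^{-\ell}e_{4}(\ell).
  \end{equation}
  We use this block only when (\ref{resonant}) is invertible on $H$, and $\Phi$ is its inverse. Take $w(0)$ supported on $\{3,4\}$, and $w(k)=A^{-k}(w(0)-w_{3}(0)\mathbf{1})$ for $1\leq k<\ell-g$, so that $w_{3}(k)=0$ there.
\end{itemize}
In every type, $w_{i}(k)d_{i}(k)=0$ for all $i$, all $\phi$, and all $e(0)$.

Blocks can be joined in any order. By (\ref{pairing}),
\begin{equation}\label{join}
w(\ell-g-1)^{T}A^{-g}e=\phi(\Phi^{-1}e),\qquad e\in H.
\end{equation}
Start the next block with the functional $\phi\Phi^{-1}$, which fixes $w(\ell)$. Then $A^{-g}w(\ell-g-1)-Aw(\ell)$ annihilates $H$. Hence there are unique scalars with
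\[
w(\ell-g-1)-A^{g+1}w(\ell)=\sum_{j=0}^{g}y(\ell-g+j)A^{j}\mathbf{1},
\]
and they continue $w$ through the pause as an adjoint sequence.

Now let $h\to0$ with $\ell h\to t$. For type $(i,j)$, $\Phi$ tends to $\exp(tX_{ij})$, uniformly for bounded $t$, where $X_{ij}$ multiplies $f(\alpha_{i})$ and $f(\alpha_{j})$ by $-\alpha_{i}$ and $-\alpha_{j}$. Thus $-X_{ij}$ is the companion matrix of $(s-\alpha_{i})(s-\alpha_{j})$. For the resonant type, the map (\ref{resonant}) tends to $J(t)$, where
\begin{equation}\label{J}
(J(t)e)_{3}=-\sum_{i\neq3}\exp(\alpha_{i}t)e_{i},\qquad (J(t)e)_{4}=\exp(\alpha_{4}t)e_{4}.
\end{equation}

\subsection{Closing the Cycle}
A \emph{word} is a finite product of factors $\exp(tX_{12})$, $\exp(tX_{34})$, and $J(t)^{-1}$, each with its own duration $t>0$. A word is \emph{regular} if its derivative with respect to the durations of the exponential factors has rank four.

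We use the following form of the accessibility theorem of \cite{krener}. If a family of smooth vector fields on a manifold of dimension $m$ is bracket generating, then from any point there is a composition of $m$ of their flows, with arbitrarily small positive durations, whose derivative with respect to the durations has rank $m$.

\begin{prop}\label{p_word} (Existence of a regular cycle): Some regular word equals the identity. \end{prop}
\begin{pf} Let $\mathcal{S}$ be the set of values of regular words. It is open, and it is closed under multiplication by any word on either side.

\emph{Regular words near $I$.} The eigenvectors of $X_{ij}$ are the polynomials $s-\alpha_{i}$ and $s-\alpha_{j}$. Thus $X_{12}$ and $X_{34}$ have no common eigenvector, even over $\mathbb{C}$. By Lie's theorem, the Lie algebra they generate is not solvable, so it contains $\mathfrak{sl}_{2}$. Their traces are nonzero, so it is $\mathfrak{gl}_{2}$. Krener's theorem gives elements of $\mathcal{S}$ arbitrarily close to $I$.

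\emph{A scalar below one.} For $\vartheta\in(0,1)$, put $Z=\vartheta X_{12}+(1-\vartheta)X_{34}$. Then $-Z$ is the companion matrix of
\[
\vartheta(s-\alpha_{1})(s-\alpha_{2})+(1-\vartheta)(s-\alpha_{3})(s-\alpha_{4}).
\]
Choose $\vartheta$ so that this quadratic has its minimum in $(\alpha_{3},\alpha_{2})$. Both terms are positive there, so $Z$ has non-real eigenvalues. For small $t$, the word $\exp(t\vartheta X_{12})\exp(t(1-\vartheta)X_{34})=I+tZ+O(t^{2})$ has non-real eigenvalues and determinant below one. Multiplying by a regular word close to $I$ gives an element of $\mathcal{S}$ with the same two properties. Since $\mathcal{S}$ is open, we may take the arguments of its eigenvalues to be rational multiples of $\pi$. A power of it is then $c_{-}I\in\mathcal{S}$, with $0<c_{-}<1$.

It follows that $\mathcal{S}$ contains $c_{-}$ times every small rotation. Taking powers, it contains a positive multiple of every rotation.

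\emph{A resonance.} Let $e$ be the vector (\ref{plane}) with $h=0$ and $f=s-\alpha_{4}$. Then $e_{4}=0$, and $e_{i}=1/\prod_{j\neq i,4}(\alpha_{i}-\alpha_{j})$ otherwise. In particular, $e_{1}>0$ and $e_{3}>0$. By (\ref{J}),
\[
\det J(t)=-\frac{\exp(\alpha_{4}t)}{e_{3}}\sum_{i\neq3}\exp(\alpha_{i}t)e_{i}.
\]
This analytic function equals $1$ at $t=0$ and is negative for large $t$. It therefore has an isolated zero $t_{*}>0$. By the second formula in (\ref{J}), $J(t_{*})\neq0$.

\emph{A scalar above one.} Replacing a rotation $Q$ by $-Q$ changes the sign of $\mathrm{tr}(J(t_{*})Q^{-1})$, so this trace vanishes for some rotation. It thus vanishes for some $Q_{*}\in\mathcal{S}$. Since $J(t_{*})\neq0$, for $t$ near $t_{*}$ there are matrices $Q_{t}\to Q_{*}$ with $\mathrm{tr}(J(t)Q_{t}^{-1})=0$, and they lie in $\mathcal{S}$. For $t\neq t_{*}$, the Cayley--Hamilton theorem gives
\[
\big(Q_{t}J(t)^{-1}\big)^{4}=\Big(\frac{\det Q_{t}}{\det J(t)}\Big)^{2}I\in\mathcal{S},
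\]
and the scalar exceeds one when $t$ is close to $t_{*}$.

The set $\{\tau\in\mathbb{R}:\exp(\tau)I\in\mathcal{S}\}$ is open, is closed under addition, and contains numbers of both signs. It therefore contains two numbers of opposite sign with a rational ratio, and hence contains zero.
\hfill$\Box$
\end{pf}

\subsection{Repeating the Cycle in Discrete Time}
Rounding the durations to multiples of $h$ perturbs the cycle. Regularity allows each cycle to correct the error left by the previous one. The remaining task is to keep $\bar{w}$ away from zero wherever $w$ may be nonzero.
\begin{prop}\label{p_conflict} (Existence of a sustained conflict): A bank satisfying Assumption 4, with $p\geq q+3$ and distinct rates, has a sustained conflict for every sufficiently small $h$. \end{prop}
\begin{pf} \emph{Bounded products.} Let $W(\mathbf{t})$ be the word of Proposition \ref{p_word} as a function of its exponential durations, with $W(\mathbf{t}^{0})=I$. Let $W_{0}=I,W_{1},\ldots,W_{b}=I$ be its partial products at $\mathbf{t}^{0}$, in the order in which the factors act. By the implicit function theorem, there is a continuous map $\mathbf{t}(P)$ near $P=I$ with $\mathbf{t}(I)=\mathbf{t}^{0}$ and $W(\mathbf{t}(P))P=I$.

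Fix a small closed ball around $I$. When the product of all previous blocks is a point $P$ of this ball, run one cycle with the durations $\mathbf{t}(P)$ and the fixed resonant durations, all rounded up to multiples of $h$. By uniform convergence, the new product is again in the ball if $h$ is small. Starting from $P_{0}=I$, we obtain an infinite sequence of blocks, with partial products $P_{m}$. Given $\varepsilon>0$, a small enough ball and all small enough $h$ keep every $P_{m}$ within $\varepsilon$ of some $W_{j}$.

For fixed $h$, only finitely many block lengths occur, and $P_{m}$ and $P_{m}^{-1}$ are bounded. Every initial state thus generates a bounded hidden sequence. Every initial functional $\phi_{0}$ generates a bounded adjoint sequence, with functionals $\phi_{m}=\phi_{0}P_{m}^{-1}$ at the block boundaries.

\emph{Finitely many directions to avoid.} We claim that there is a list $\Xi_{h}$ of unit vectors in $H$, of size bounded independently of $h$ and $\varepsilon$, with the following property. As a linear function of $\phi_{0}$, each entry $w_{i}(k)$ is either zero or a nonzero multiple of $\phi_{m}(\xi)$, for some $m$ and some $\xi\in\Xi_{h}$.

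Before a pause, the entries are multiples of $w_{i}(0)$ or $w_{i}(0)-w_{3}(0)$, in local time. These depend only on the type of the block and its initial functional. During the pause of a block of type $(i,j)$, the entries are determined by $w(\ell-g-1)$ and $w(\ell)$. By (\ref{join}), both are determined by the final functional and the two adjacent types, whatever the length $\ell$. During the pause of a resonant block, the entries are determined by its initial functional, the next type, and its length, which takes at most $b$ values. This proves the claim.

Let $B$ bound the number of vectors $W_{j}^{-1}\xi$, and let $\psi(e)=e_{1}$. In the coordinates $e_{3},e_{4}$, both coefficients of $\psi$ are nonzero. Hence the functionals
\[
\psi_{t}=\psi\exp(-tX_{34}),\qquad t=1,\ldots,B+1,
\]
taken at $h=0$, are pairwise non-parallel. The vectors $W_{j}^{-1}\xi$ have norms bounded below. So there is $c_{0}>0$, independent of $h$ and $\varepsilon$, such that each of them satisfies $|\psi_{t}(W_{j}^{-1}\xi)|<c_{0}$ for at most one $t$. For each $h$, some $t$ therefore satisfies
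\begin{equation}\label{avoid}
|\psi_{t}(W_{j}^{-1}\xi)|\geq c_{0}\quad\mbox{for all } j \mbox{ and all } \xi\in\Xi_{h}.
\end{equation}

\emph{Starting from rest.} Place two blocks before the infinite sequence. The first has length $g+2$ and carries the adjoint sequence $\bar{w}$ of type $(1,2)$ whose final functional is $\psi$. Before the pause, $\bar{w}$ is supported on $\{1\}$. Choose a nonzero $e'\in H$ with $e'_{1}=0$, and use the hidden sequence $e(0)=e(1)=0$, $e(2)=A^{-g}e'$, followed by the pause. Then $d_{1}=0$, so (C2) holds on this block. The second block has type $(3,4)$ and length $\lceil t/h\rceil$, with $t$ from (\ref{avoid}). Let $k_{0}$ be the step at which it ends. Then $e(k_{0})\neq0$, and the functional $\bar{\phi}_{0}$ at $k_{0}$ differs from $\psi_{t}$ by $o(1)$ as $h\to0$.

Choose $\varepsilon$ small and then $h$ small. By (\ref{avoid}), $|\bar{\phi}_{m}(\xi)|\geq c_{0}/2$ for all $m$ and all $\xi\in\Xi_{h}$. Now take $\phi_{0}$ with $\phi_{0}(e(k_{0}))>0$, so small that $|\phi_{m}(\xi)|\leq c_{0}/2$ for all $m$ and $\xi$. The adjoint sequence $w$ that it generates from step $k_{0}$ on satisfies (C3). Extend $w$ backward by $w(k-1)=Aw(k)$. Then $w(k_{0}-1)^{T}e(k_{0})=\phi_{0}(e(k_{0}))>0$, and Proposition \ref{p_reduce} applies.
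\hfill$\Box$
\end{pf}

\section{Deriving an Exponential Bound for Fewer Redundant Lags}\label{few}
We now show that three redundant actuators cannot be replaced by two. For a bank (\ref{bank}), consider the following condition:
\begin{itemize}
  \item \emph{Assumption 5:} $p\leq q+2$, and there are a norm $\|\cdot\|$ on $\ker C$ and a scalar $\rho_{0}<1$ such that $\|e^{+}\|\leq\rho_{0}\|e\|$ whenever $e,e^{+}\in\ker C$ and $e^{+}-A_{2}e$ has two zero entries.
\end{itemize}
\begin{prop}\label{p_cases} (Banks covered): Under Assumption 4, Assumption 5 holds for every $h>0$ if $p\leq q+1$, or if $q=1$ and $p=3$. It also holds if $p=q+2$ and $\max_{i}\alpha_{i}/\min_{i}\alpha_{i}<1+c_{E}$, where $c_{E}>0$ depends only on the vectors $E_{i}$. \end{prop}
\begin{pf} Let $\bar{a}=\max_{i}a_{i}$, and let the entries $i,j$ of $e^{+}-A_{2}e$ vanish. The case $p=q$ is trivial. If $p=q+1$, the kernel is spanned by a vector with no zero entry, so $e^{+}=a_{i}e$. If $q=1$ and $p=3$, use the norm $\max_{l}|C_{l}e_{l}|$ and the inequality $|a_{i}s+a_{j}t|\leq\bar{a}\max\{|s|,|t|,|s+t|\}$.

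If $p=q+2$, use the unscaled states $z$, in which the kernel does not depend on $h$. The entries $i,j$ determine an element of the kernel, so $\|e^{+}-\bar{a}e\|\leq c_{E}^{-1}\max_{l}(\bar{a}-a_{l})\|e\|$ for some $c_{E}>0$. The claim follows from $\bar{a}-a_{l}\leq(1-\bar{a})(\alpha_{l}/\min_{i}\alpha_{i}-1)$.
\hfill$\Box$
\end{pf}

Call a trajectory from rest with inputs in $U$ \emph{feasible}. Between two feasible trajectories with the same output, a switch is cheap in at least one direction.
\begin{prop}\label{p_switch} (Switching between allocations): Under Assumptions 4 and 5, there is $\varepsilon_{m}=K\exp(-cm)$ with the following property. Suppose that feasible trajectories $x^{a},x^{b}$ have the same output on an interval of $m$ steps, relabeled $[0,m]$. Then one can steer either $x^{a}(0)$ to $x^{b}(m)$ or $x^{b}(0)$ to $x^{a}(m)$, with that output and with inputs in $(1+\varepsilon_{m})U$. \end{prop}
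\begin{pf} Let $e=x^{b}-x^{a}$ and $d=u^{b}-u^{a}$, and let a superscript $+$ denote the next step. Scale the norm so that $|e|\leq\|e\|$, and let $D\geq1$ bound $\|e\|$ for all such pairs. By Assumption 5 and compactness, there are $\rho\in(0,1)$ and $0<\gamma\leq1/(2D)$ such that $\|e^{+}\|\leq\rho\|e\|$ whenever two entries satisfy
\begin{equation}\label{small}
|d_{i}|<\gamma\max\{\|e\|,\|e^{+}\|\}.
\end{equation}
Call a step \emph{open} if at most one entry satisfies (\ref{small}).

We use trajectories $x^{a}+\chi e$ with $\chi(k)\in[0,1]$. They have the correct output, and their inputs are
\begin{equation}\label{blend}
u=u^{a}+\chi^{+}d+(\chi^{+}-\chi)A_{2}e.
\end{equation}
Fix $\varepsilon\in(0,1)$. If $\|e(k)\|\leq\varepsilon$ for some $k<m$, jump from $\chi=0$ to $\chi^{+}=1$ at that step, with $u\in(1+\varepsilon)U$. Assume from now on that this does not occur.

At an open step, put $\zeta=\max\{1,\|e^{+}\|/\|e\|\}$, and consider multiplying the odds $\chi/(1-\chi)$ by $1+\gamma\zeta$. Then
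\[
\chi^{+}-\chi=\gamma\zeta\chi(1-\chi^{+})\leq\gamma\zeta\min\{\chi^{+},1-\chi^{+}\}.
\]
For each $i$ that violates (\ref{small}), the input $u_{i}$ in (\ref{blend}) therefore lies between $u_{i}^{a}$ and $u_{i}^{b}$. For the exceptional $i$, if there is one, the last two terms of (\ref{blend}) are each at most $1/2$ in magnitude, and the last has the sign of $e_{i}$. Since $u^{a}_{i}+\chi^{+}d_{i}\in[-1,1]$, we get $|u_{i}|\leq1$ if $u_{i}^{a}e_{i}\leq0$. If $u_{i}^{a}e_{i}>0$, the same estimates allow the odds to be divided by $1+\gamma\zeta$ instead. Thus every open step can be used, with $u\in U$, in a direction that does not depend on $\chi$.

Over the steps $1,\ldots,m-2$ we have
\[
\frac{\varepsilon}{D}\leq\frac{\|e(m-1)\|}{\|e(1)\|}\leq\rho^{m-2}\prod_{\mathrm{open}}\frac{\zeta}{\rho}.
\]
Also $(\zeta/\rho)^{\gamma\rho}\leq1+\gamma\zeta$. In one of the two directions, the odds can therefore be changed by a factor of at least $(\varepsilon\rho^{2-m}/D)^{\gamma\rho/2}$. This is at least $\varepsilon^{-2}$ for a suitable $\varepsilon=K\exp(-cm)$.

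Suppose that this direction is from $a$ to $b$; the other case is symmetric. Use the first step to move from $\chi=0$ to odds $\varepsilon$, and the last to move from odds at least $1/\varepsilon$ to $\chi=1$. By (\ref{blend}), these two inputs lie in $(1+\varepsilon D)U$. Small $m$ are covered by a direct jump and a larger $K$.
\hfill$\Box$
\end{pf}

\begin{prop}\label{p_exp} (Exponential bound): Under Assumptions 4 and 5, $\mathcal{P}(N,\delta)\leq\varepsilon_{m}+8\kappa m\delta$ whenever $4\leq4m\leq N$. \end{prop}
\begin{pf} Suppose first that a demand in $\mathcal{V}$ is known exactly $4m$ steps ahead. Put $t_{j}=2jm$, and let $\mathcal{F}_{j}$ be the set of feasible trajectories on $[0,t_{j}]$ that produce the demand. For $x\in\mathcal{F}_{j+1}$, let $S_{x}$ be the set of states $x'(t_{j})$, with $x'\in\mathcal{F}_{j+1}$, from which $x(t_{j+1})$ can be reached with the demanded output and inputs in $(1+\varepsilon_{m})U$. These sets are compact and convex, and they lie in an affine space of dimension $p-q\leq2$.

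Any three of them intersect. Given $x^{1},x^{2},x^{3}$, Proposition \ref{p_switch} lets one of $x^{1},x^{2}$, say $x^{1}$, switch to the other during the second half of $[t_{j},t_{j+1}]$. It also lets one of $x^{1},x^{3}$ switch to the other during the first half. From the state of this last trajectory at $t_{j}$, all three end points can be reached.

By Helly's theorem, all the sets $S_{x}$ share a point $\xi_{j}$, which can be selected from the demand up to $t_{j+1}$. We have $\xi_{0}=0$. The point $\xi_{j+1}$ is known at step $t_{j}$, and it is the end point of a member of $\mathcal{F}_{j+1}$. The inner loop can therefore steer from each $\xi_{j}$ to $\xi_{j+1}$, tracking exactly with inputs in $(1+\varepsilon_{m})U$.

To allow revisions, take the contract $\theta\mathcal{V}$ with $\theta=1-\varepsilon_{m}-8\kappa m\delta$, which we may assume positive. The frozen plan $\hat{r}(t)=r(t|\max\{0,t-4m\})$ is within $4m\delta$ of $r(t)$. By (\ref{ball}), it lies in $(\theta+4\kappa m\delta)\mathcal{V}$. Track $\hat{r}$ with a scaled copy of the scheme above, and add the response of (\ref{linear}) to $r-\hat{r}$. The total input lies in $U$, because $(1+\varepsilon_{m})(\theta+4\kappa m\delta)+4\kappa m\delta\leq1$. The tolerance is zero, and the contract $\theta\mathcal{V}$ retains $\theta$.
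\hfill$\Box$
\end{pf}

\section{Overall Price of Hierarchy}\label{overall}
The preceding propositions combine to give the main result.
\begin{thm}\label{main} (Price of hierarchy): Let $N\geq1$ and $0\leq\delta\leq1$.
\begin{itemize}
  \item[(a)] For every actuator satisfying Assumptions 2 and 3,
  \[
  \mathcal{P}(N,\delta)\leq K\Big(\frac{1}{N}+\sqrt{\delta}\Big).
  \]
  \item[(b)] For every bank of lags satisfying Assumption 4, with $p\geq q+3$ and distinct rates, there is $h_{0}>0$ such that, for each sampling period $h<h_{0}$,
  \[
  c\Big(\frac{1}{N}+\sqrt{\delta}\Big)\leq\mathcal{P}(N,\delta)\leq K\Big(\frac{1}{N}+\sqrt{\delta}\Big).
  \]
  \item[(c)] For every bank satisfying Assumptions 4 and 5, and in particular for those of Proposition \ref{p_cases},
  \[
  \mathcal{P}(N,\delta)\leq K\big(\exp(-cN)+\delta\ln(2/\delta)\big).
  \]
\end{itemize}
The constants depend on the actuator, including $h$, but not on $N$ or $\delta$. \end{thm}
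\begin{pf} For (a), take $M=\min\{N,\lceil\delta^{-1/2}\rceil\}$ in (\ref{theta}), so that $1-\theta\leq K(1/N+\sqrt{\delta})$. If $\theta>0$, Propositions \ref{p_feas} and \ref{p_conv} show that the design of Section \ref{design} has tolerance zero and retains $\theta$. Otherwise, use $\mathcal{P}\leq1$.

The lower bound in (b) follows from Propositions \ref{p_lower} and \ref{p_conflict}.

For (c), apply Proposition \ref{p_exp} with the largest integer $m$ such that $4m\leq N$ and $cm\leq\ln(2/\delta)$, where $c$ is the exponent in $\varepsilon_{m}$. If this integer is zero, use $\mathcal{P}\leq1$.
\hfill$\Box$
\end{pf}
For one virtual control, nonzero gains, distinct rates, and fast sampling, parts (b) and (c) cover every $p$. With up to three actuators, a price of $\varepsilon$ is achieved by plans of length $O(\ln(1/\varepsilon))$ and revisions of order $\varepsilon/\ln(1/\varepsilon)$. With four or more, plans of length of order $1/\varepsilon$ and revisions of order $\varepsilon^{2}$ are necessary and sufficient.

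\section{Conclusions and Future Work}
This paper showed that, under Assumptions 1--3 and from rest, a single inner loop can recover any fraction below one of the centralized region for every plant, without time scale separation. It also determined the exact order of the plan length and revision bound that this requires for fast-sampled banks of distinct lags in general position with at least three redundant actuators. For those banks, a rate-like constraint cannot be dispensed with: a fixed $\delta>0$ leaves a positive price however long the plans are.

The results have limits. The price is a worst case over plants, and a particular plant may lose less. The constant in the lower bound is not explicit and may deteriorate as $h\to0$. Retaining all of $\theta X$ uses a contract as detailed as the actuator model, and an outer horizon that depends on the plant and its initial state, so no saving in outer loop computation is claimed. The exact order remains open for $p=q+2$ when Assumption 5 fails, for slowly sampled banks with $p\geq q+3$, and for general actuators of higher order. Proposition \ref{p_lower} applies to any of these in which a sustained conflict can be found.

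\end{document}
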